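# Proving the Duality of Approximate Maximum Entropy and MAP Estimation via Differentiation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Altun and Smola showed that approximate maximum entropy estimation in a Banach space is dual to maximum a posteriori (MAP) estimation. We give a short proof that uses neither Fenchel duality nor a minimax theorem. A single directional derivative of the log-posterior yields both the equality of the optimal values and the maximum entropy density. The proof covers infinite dimensional and unbounded features, as well as exact constraints. Their duality for general convex objectives follows as a limit.

## 1 Introduction

The main result of Altun and Smola [1, Theorem 7 and Lemma 11] says that a tolerance in moment matching acts as a prior. Under a constraint qualification, the problems

$$\text{minimize } KL(p\|q) \text{ subject to } \|\mathbf E_p[\psi]-b\|\le\epsilon$$

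and

$$\text{maximize } \langle\phi,b\rangle-\log\int q(t)e^{\langle\phi,\psi(t)\rangle}dt-\epsilon\|\phi\|$$

have the same value, and the solution of the first is the exponential family density whose parameter solves the second. Here $\psi$ takes values in a Banach space, and $q=1$ gives the Shannon entropy.

A proof by convex duality has three separate parts:

- a general duality theorem, which closes the gap between the two values;
- the computation of the conjugate of the entropy, including the normalization constraint;
- an argument for the existence and the form of the primal solution.

We replace these by one first-order computation (Lemma 5). If the second objective is maximized over a ball of radius $R$, its maximum equals the divergence of the fitted density plus $R$ times the amount by which that density violates the constraint. For large $R$ a violation never pays (Lemma 2), and the theorem follows. The computation does not require feasibility, so unbounded features can simply be truncated.

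The statement in [1] needs three corrections. Its additive constant $e^{-1}$ must be removed, its prior needs a factor of the sample size, and for unbounded features its minimum may be only an infimum. We prove the corrected statement and explain each change in Section 3.

**Related work** The proof in [1] rests on Fenchel's theorem [3], as does that of [8] for finite sample spaces. For finitely many moments on a compact set, [15] combines Sion's minimax theorem with a compactness argument in the space of measures. Infinite dimensional constraints are treated by separation in [6, 11].

Closest to our argument is the classical proof that a maximum likelihood estimate exists and matches moments [4, Chapter 3]. Dymetman [9] gives a short account built on identity (3) below, proving existence for finitely many features, exact constraints and an everywhere finite partition function. See also [12, Example 5.6] for finitely many bounded inequality constraints. We claim no gain in these special cases. Our contribution is to make this elementary argument prove the whole theorem.

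The other ingredients are also known. Lemma 2 is the exact penalty principle [17], and for $\epsilon=0$ its proof is the open mapping argument of [13, 16]. Bounding a multiplier before constructing it is a theme of [14]. The truncation comes from the proof of Cramér's theorem [7, Theorem 2.2.3], and Theorem 4(b) is Csiszár's Pythagorean inequality [5]. Section 4 combines the log-sum-exp proof of Gordan's theorem [2, Section 2.2] with the finite intersection argument used for minimax theorems [10].

## 2 Exact Penalties

We keep the setting of [1]. Let $\mathcal X$ and $\mathcal B$ be real Banach spaces, $A:\mathcal X\to\mathcal B$ a bounded linear operator, $b\in\mathcal B$ and $\epsilon\ge0$. Let $f:\mathcal X\to(-\infty,\infty]$ be convex and lower semicontinuous.

**Problem 1 (Constrained minimization).** *Call $x\in\operatorname{dom}f$ feasible if $\|Ax-b\|\le\epsilon$. Determine*

$$v:=\inf\{f(x): x\text{ feasible}\}.$$

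A point $y$ lies in the core of a convex set $C\subseteq\mathcal B$ if for every $z\in\mathcal B$ there is $s>0$ with $y+sz\in C$. With $B$ the unit ball of $\mathcal B$, the constraint qualification of [1] is

$$\operatorname{core}(A\operatorname{dom}f)\cap(b+\epsilon\operatorname{int}B)\ne\emptyset.\tag{CQ}$$

For $x\in\operatorname{dom}f$ and $\phi\in\mathcal B^*$ define the violation and the Lagrangian by

$$\delta(x):=\max\{\|Ax-b\|-\epsilon,\,0\},\qquad L(x,\phi):=f(x)+\langle\phi,b-Ax\rangle-\epsilon\|\phi\|.$$

Let $U_R:=\{\phi\in\mathcal B^*:\|\phi\|\le R\}$. Topological terms in $\mathcal B^*$ refer to the weak\* topology. We use three facts from functional analysis: $U_R$ is compact (Banach–Alaoglu); $\|y\|=\sup_{\phi\in U_1}\langle\phi,y\rangle$ (Hahn–Banach); and, only for $\epsilon=0$, a Banach space is not a countable union of nowhere dense sets (Baire).

The dual norm is a supremum of continuous linear functions, so $L(x,\cdot)$ is concave and upper semicontinuous (usc). The formula for $\|y\|$ gives

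$$\sup_{\phi\in U_R}L(x,\phi)=f(x)+R\,\delta(x).\tag{1}$$

In particular, $L(x,\phi)\le f(x)$ for feasible $x$ and all $\phi$.

**Lemma 2 (Exact penalty).** *Under (CQ) there is $M\ge0$ such that $f(x)+M\delta(x)\ge v$ for all $x\in\operatorname{dom}f$.*

**Proof** By (CQ), $v<\infty$. We may assume that $v>-\infty$ and $\delta:=\delta(x)>0$. We find constants $\gamma>0$ and $c\ge v$, independent of $x$, and a point $x'$ with $f(x')\le c$ such that $(\gamma x+\delta x')/(\gamma+\delta)$ is feasible. Convexity then gives $(\gamma+\delta)v\le\gamma f(x)+\delta c$, which is the claim with $M=(c-v)/\gamma$.

If $\epsilon>0$, (CQ) provides $x'\in\operatorname{dom}f$ with $\gamma:=\epsilon-\|Ax'-b\|>0$. Take $c=f(x')$. The mixture is feasible because $\gamma(\epsilon+\delta)+\delta(\epsilon-\gamma)=(\gamma+\delta)\epsilon$.

If $\epsilon=0$, fix a feasible $x_0$ and put

$$c:=f(x_0)+1,\qquad K:=\{z: f(z)\le c,\ \|z-x_0\|\le1\},\qquad W:=AK-b.$$

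The set $K$ is closed, bounded and convex. It contains an initial piece of every segment from $x_0$ to a point of $\operatorname{dom}f$, so (CQ) gives $\mathcal B=\bigcup_n n(W\cap-W)$. By Baire's theorem the closure of $W\cap-W$ has an interior point. Being symmetric and convex, it contains $2\gamma B$ for some $\gamma>0$.

Starting from $y_0:=-\gamma(Ax-b)/\delta$, we can therefore choose $x_1,x_2,\ldots\in K$ such that each $y_k:=2y_{k-1}-(Ax_k-b)$ has norm at most $\gamma$. Then $x':=\sum_{k\ge1}2^{-k}x_k$ lies in $K$, and telescoping gives $Ax'-b=y_0$. Hence the mixture is feasible. ■

This is the only place where (CQ) and the topology of $\mathcal X$ enter. For $\epsilon>0$ we used nothing but convexity and one strictly feasible point.

## 3 Entropy Maximization and MAP Estimation

Let $(\mathcal T,dt)$ be a $\sigma$-finite measure space and let $q:\mathcal T\to[0,\infty)$ be measurable with $0<\int q\le\infty$. Let $\psi:\mathcal T\to\mathcal B$ be a feature map for which every $\langle\phi,\psi(\cdot)\rangle$ is measurable.

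In Problem 1 we now take $f(p)=KL(p\|q)=\int p\log(p/q)$ and $Ap=\mathbf E_p[\psi]$. The domain of $f$ is a convex set $\mathcal P$ of probability densities with finite divergence and with a mean in the sense that $\langle\phi,Ap\rangle=\int p\,\langle\phi,\psi\rangle$ for all $\phi$. Define

$$\Lambda(\phi):=\log\int q\,e^{\langle\phi,\psi\rangle},\qquad D(\phi):=\langle\phi,b\rangle-\Lambda(\phi)-\epsilon\|\phi\|.$$

When $\Lambda(\phi)<\infty$, let $p_\phi:=q\,e^{\langle\phi,\psi\rangle-\Lambda(\phi)}$.

Since $D$ does not depend on $\mathcal P$, duality requires $\mathcal P$ to contain enough densities. This is implicit in [1], where $f$ is conjugated under the integral sign. Explicitly, we require measurable sets $\mathcal T_n\uparrow\mathcal T$ such that

$$q\,\mathbf 1_{\mathcal T_n}e^{\langle\phi,\psi\rangle}\ \text{ is a positive multiple of a member of }\mathcal P\text{, for all } n \text{ and }\phi.\tag{2}$$

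The standard case is that $\psi$ is strongly measurable and $\mathcal P$ is the *full class* of densities with finite divergence and $\int p\|\psi\|<\infty$. Then (2) is automatic. Exhaust $\mathcal T$ by increasing sets $E_n$ of finite measure, and take $\mathcal T_n=\{t\in E_n: q(t)\le n,\ \|\psi(t)\|\le n\}$ for large $n$. The same sets work if the full class is intersected with any $L^r$.

**Definition 3 (Regular parameter).** *A parameter $\phi$ is regular if $\Lambda(\phi)<\infty$, $p_\phi\in\mathcal P$, and for each $\theta\in\mathcal B^*$ we have $\Lambda(\phi+s\theta)<\infty$ for all sufficiently small $|s|$.*

**Theorem 4 (Approximate maximum entropy and MAP).** *Assume (CQ) in the setting above.*

*(a) The dual maximum is attained, and*

$$v=\inf_{p\in\mathcal P}\big\{KL(p\|q):\|\mathbf E_p[\psi]-b\|\le\epsilon\big\}=\max_{\phi\in\mathcal B^*}D(\phi).$$

*(b) Let $v$ be finite and let $\hat\phi$ maximize $D$. Every feasible $p$ satisfies $KL(p\|q)\ge v+KL(p\|p_{\hat\phi})$. Thus, whenever the infimum is attained, $p_{\hat\phi}$ is its unique minimizer.*

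*(c) If some maximizer of $D$ is regular, the infimum is attained.*

*(d) Let $b=\frac1m\sum_i\psi(t_i)$ for a sample $S=(t_1,\dots,t_m)$ with $q(t_i)>0$. The maximizers of $D$ are those of $\Pr(S|\phi)\Pr(\phi)$, with prior weight $\Pr(\phi)\propto e^{-m\epsilon\|\phi\|}$.*

### 3.1 The First-Order Condition

For $p\in\mathcal P$ and $\Lambda(\phi)<\infty$, integrating $\log(p_\phi/q)=\langle\phi,\psi\rangle-\Lambda(\phi)$ against $p$ gives the Gibbs identity

$$L(p,\phi)=D(\phi)+KL(p\|p_\phi).\tag{3}$$

By Jensen's inequality the last term is nonnegative and vanishes only for $p=p_\phi$. The next lemma uses only (1) and (3).

**Lemma 5 (Value at a dual maximizer).** *If a regular $\phi$ maximizes $D$ over $U_R$, then*

$$D(\phi)=KL(p_\phi\|q)+R\,\delta(p_\phi).$$

**Proof** Write $p=p_\phi$. Fix $\theta\in U_R$ and put $\theta_s=\phi+s(\theta-\phi)$ and $Y=\langle\theta-\phi,\psi\rangle$. By regularity, $\mathbf E_p[e^{sY}]$ is finite near $s=0$, so its derivative at $0$ is $\mathbf E_p[Y]$. Hence

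$$KL(p\|p_{\theta_s})=\log\mathbf E_p[e^{sY}]-s\,\mathbf E_p[Y]=o(s).$$

For small $s>0$, concavity of $L(p,\cdot)$, identity (3) and $D(\theta_s)\le D(\phi)$ give

$$s\,[L(p,\theta)-L(p,\phi)]\le L(p,\theta_s)-L(p,\phi)\le KL(p\|p_{\theta_s})=o(s).$$

So $\phi$ maximizes $L(p,\cdot)$ over $U_R$. This maximum equals $D(\phi)$ by (3), and it equals $KL(p\|q)+R\,\delta(p)$ by (1). ■

### 3.2 Duality via Truncation

**Proof of Theorem 4** For feasible $p$ and $\Lambda(\phi)<\infty$ we have

$$KL(p\|q)\ge L(p,\phi)=D(\phi)+KL(p\|p_\phi).\tag{4}$$

Since $D=-\infty$ where $\Lambda=\infty$, it follows that $D\le v$ everywhere.

For the converse, take $M$ from Lemma 2. Let $D_n$ be the dual objective for $q\mathbf 1_{\mathcal T_n}$, and let $\mathcal P_n$ consist of the members of $\mathcal P$ that vanish outside $\mathcal T_n$. Truncation does not change $f$ or $L$ on $\mathcal P_n$, and by (2) every parameter of the truncated model is regular.

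By (3), $D_n=\min_{p\in\mathcal P_n}L(p,\cdot)$. So $D_n$ is usc and attains a maximum on $U_M$. By Lemmas 5 and 2, this maximum has the form $f(p)+M\delta(p)\ge v$. Monotone convergence gives $D_n\downarrow D$, so the nonempty compact sets $\{\phi\in U_M:D_n(\phi)\ge v\}$ are nested. A point in their intersection satisfies $D(\phi)\ge v$. This proves (a), and (b) is (4) at $\hat\phi$.

For (c), apply Lemma 5 to a regular maximizer $\hat\phi$ with $R>\max\{M,\|\hat\phi\|\}$. Together with Lemma 2 it gives

$$v=f(p_{\hat\phi})+R\,\delta(p_{\hat\phi})\ge v+(R-M)\,\delta(p_{\hat\phi}).$$

Hence $\delta(p_{\hat\phi})=0$ and $f(p_{\hat\phi})=v$.

Finally, (d) follows from $e^{-m\epsilon\|\phi\|}\prod_i p_\phi(t_i)=e^{mD(\phi)}\prod_i q(t_i)$, where the likelihood is read as $0$ if $\Lambda(\phi)=\infty$. ■

The last identity shows why the prior carries the factor $m$.

### 3.3 Special Cases

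In the following examples $\mathcal P$ is the full class. Suppose $\Lambda(\phi)<\infty$ for some $\phi$. Then the standing assumptions of Section 2 hold with $\mathcal X=L^1((1+\|\psi\|)dt)$. Indeed, on densities $f$ differs from $KL(\cdot\|p_\phi)$ by a continuous affine function, and $KL(\cdot\|p_\phi)$ is lower semicontinuous by Fatou's lemma.

**Example 6 (Bounded and Gaussian features).** If $\psi$ is bounded and $\int q<\infty$, every parameter is regular. Theorem 4 then holds with a minimum, and no truncation is needed. The minimum is also attained for $\psi(t)=(t,t^2)$ on $\mathbb R$ with $q=1$, since $\Lambda$ is finite exactly on the open set $\{\phi_2<0\}$.

**Example 7 (No additive constant).** Take $\mathcal T=\{\pm1\}$ with counting measure, $q=1$, $\psi(t)=t$ and $b=0$. Both sides of (a) equal $-\log2$. So the term $e^{-1}$ in [1] must be dropped.

**Example 8 (An unattained infimum).** Take $\mathcal T=[e,\infty)$ with Lebesgue measure, $q=1$, $\psi(t)=\log t+3\log\log t$, $b=5$ and $\epsilon=1$. Uniform densities on intervals realize every mean in $(1,\infty)$, so (CQ) holds. Substituting $u=\log t$ gives

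$$e^{\Lambda(\phi)}=\int_1^\infty e^{(\phi+1)u}u^{3\phi}\,du,$$

which is finite exactly for $\phi\le-1$. In particular $v$ is finite.

Under $p_{-1}$ the variable $u$ has density $2u^{-3}$, so $\psi$ has mean $7/2$. For $\phi<-1$ the mean is smaller, because $p_\phi/p_{-1}$ is a decreasing function of $\psi$. Thus no $p_\phi$ is feasible, and by (b) there is no minimizer. The hypothesis in (c) therefore cannot simply be omitted.

## 4 General Convex Objectives

The formulas of [1] for Csiszár and Bregman divergences come from a duality statement for arbitrary $f$ [1, Lemma 5], which is also their route to the entropy theorem. We now recover that statement from the entropy computation on finite sets. Write $f^*(x^*)=\sup_x\{\langle x^*,x\rangle-f(x)\}$.

**Corollary 9 (Duality for Problem 1).** *Under (CQ),*

$$v=\max_{\phi\in\mathcal B^*}\big\{-f^*(A^*\phi)+\langle\phi,b\rangle-\epsilon\|\phi\|\big\}.$$

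**Proof** The expression in braces equals $\inf_{x\in\operatorname{dom}f}L(x,\phi)$, which is at most $v$. We may therefore assume that $v$ is finite. Take $M$ from Lemma 2.

Fix a nonempty finite set $F\subseteq\operatorname{dom}f$ and $\beta>0$. Consider the entropy model on $\mathcal T=F$ with counting measure, $q(x)=e^{-\beta f(x)}$ and $\psi(x)=Ax$. All its parameters are regular, and its dual objective $D$ is usc by (3). Let $\beta\phi$ maximize $D$ over $U_{\beta M}$, and put $w=p_{\beta\phi}$ and $\bar x=\sum_{x\in F}w(x)\,x$.

Then $\mathbf E_w[\psi]=A\bar x$. Since $f$ is convex and the entropy of $w$ is at most $\log|F|$, we also have $KL(w\|q)\ge\beta f(\bar x)-\log|F|$. For every $x\in F$,

$$\beta L(x,\phi)\ \ge\ D(\beta\phi)\ =\ KL(w\|q)+\beta M\delta(\bar x)\ \ge\ \beta v-\log|F|.$$

The first step keeps one term of the sum defining $\Lambda$, the second is Lemma 5, and the third uses Lemma 2.

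As $F$ and $\beta$ are arbitrary, the compact sets $\{\phi\in U_M:L(x,\phi)\ge v-\eta\}$, indexed by $x\in\operatorname{dom}f$ and $\eta>0$, have the finite intersection property. Any common point satisfies $\inf_xL(x,\phi)\ge v$. ■

Taken alone, this derivation is about as long as the usual separation proof. The saving lies in Theorem 4, which no longer depends on it.

## 5 Conclusion

The duality between approximate maximum entropy and MAP estimation follows from the Gibbs identity, one derivative, an exact penalty and the compactness of a dual ball. It needs no general duality theorem, no calculus of conjugates or subdifferentials, and no compactness in a space of densities.
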